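\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[top=2.3cm,bottom=2.5cm,left=2.1cm,right=2.1cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\N{\mathcal{N}}
\def\W{\mathcal{W}}
\def\Z{\mathcal{Z}}
\def\cR{\mathcal{R}}
\def\bw{\mathbf{w}}
\def\bb{\mathbf{b}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\priv{\mathrm{priv}}
\def\proj{\mathrm{Proj}}

\title{A Short Analysis of Differentially Private SGD with Non-Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

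\begin{document}
\maketitle

\begin{abstract}
This paper revisits noisy stochastic gradient descent (SGD) on convex losses with $\alpha$-H\"older continuous gradients. Wang, Lei, Ying and Zhang gave conditions under which this algorithm is $(\epsilon,\delta)$-differentially private. They also showed that, with high probability and up to logarithmic factors, its excess population risk after $\O(n^{\frac{2-\alpha}{1+\alpha}}+n)$ steps is $\O\big(\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}+\frac1{\sqrt n}\big)$. We give a short, self-contained proof of both statements, for the same algorithm and the same privacy conditions. No generalization theorem and no privacy amplification theorem is quoted. The main step is an exponential moment inequality for the generalization gap, proved in half a page by reworking a counting argument of Nguyen-Cung and Nguyen. The inequality can be averaged over the indices drawn by SGD, so a high-probability stability bound is never needed. As a by-product, all factors logarithmic in $n$ disappear from the risk bound.
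\end{abstract}

\section{Introduction}

A standard way to train a model under differential privacy (DP) \cite{DMNS} is to run stochastic gradient descent (SGD) with Gaussian noise added to each gradient. The method is easy to describe, but its population risk is hard to control with high probability. Examples are reused, so the current iterate depends on the example that updates it.

We study this method in stochastic convex optimization. A dataset $S=(z_1,\ldots,z_n)$ is drawn i.i.d.\ from a distribution $\D$ on $\Z$, and the loss $\ell(\bw,z)$ is convex in $\bw\in\R^d$. The population and empirical risks are
\[
\cR(\bw)=\E_{z\sim\D}[\ell(\bw,z)],\qquad \cR_S(\bw)=\frac1n\sum_{i=1}^n\ell(\bw,z_i).
\]
An output $\bw$ is judged by its excess risk $\cR(\bw)-\cR(\bw^*)$, where $\bw^*$ minimizes $\cR$ over a bounded convex set $\W$.

The work \cite{BFTT} identified $\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}+\frac1{\sqrt n}$ as the optimal excess risk under $(\epsilon,\delta)$-DP, and \cite{FKT} attained it in linear time for smooth losses. For Lipschitz losses, \cite{BFGT} showed that $n^2$ steps of noisy SGD suffice. Wang, Lei, Ying and Zhang \cite{WLYZ} treated losses with $\alpha$-H\"older gradients, using $\O(n^{\frac{2-\alpha}{1+\alpha}}+n)$ steps. Their main result consists of a privacy guarantee and a high-probability utility guarantee for gradient perturbation \cite[Theorems 11 and 12]{WLYZ}. The later work \cite{WLYZhou} obtained the rate without logarithmic factors, but in expectation.

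The proof in \cite{WLYZ} imports three results. These are the approximate non-expansiveness of a gradient step \cite{HRS,LY}, a R\'enyi bound for the subsampled Gaussian mechanism \cite{Liang}, and the generalization theorem of Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}, which refines \cite{FV}. The third carries the main difficulty, because the stability parameter is of order $n^{-1/2}$, where the classical bound of \cite{BE} says nothing. Nguyen-Cung and Nguyen \cite{NN} recently removed a factor $\log n$ from that theorem. They reduce the problem to a doubly centered sum and bound it on the discrete cube, combining a count of the fixed points of a random map with the Poincar\'e and McDiarmid inequalities. They then return to general product spaces, where a centering defect has to be estimated. Their second proof \cite{NN2} covers Hilbert-valued sums and uses the Hoeffding decomposition, a weak type estimate and interpolation.

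Our contribution is a proof of the main result of \cite{WLYZ} that quotes none of these theorems. From \cite{NN} we take one idea, the second moment count of fixed points under random thresholds, and we change its use in two ways. First, we apply it directly to the losses on a ghost sample, with logistic thresholds in place of uniform ones. The probability of being a fixed point is then the exponential weight we want to estimate, divided by a product of hyperbolic cosines. The reduction, both centerings and the auxiliary concentration inequalities become unnecessary. Second, we keep the resulting bound as a sum over subsets of the sample and average it over the randomness of SGD. This replaces the high-probability stability analysis of \cite{WLYZ} by a binomial moment. We also give short direct proofs of the other two imported results, in the forms needed here. Table~\ref{tab} compares the arguments.

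\begin{table}[ht]
\centering\small
\begin{tabular}{P{2.3cm}P{4.1cm}P{4.5cm}P{3.9cm}}
\toprule
\textbf{Step} & \textbf{\cite{WLYZ}} & \textbf{\cite{WLYZ} combined with \cite{NN}} & \textbf{This paper}\\
\midrule
Stability & \cite{HRS,LY}, weighted recursion, Chernoff and union bounds & the same & one deterministic induction\\[2pt]
Generalization & \cite{BKZ}: reduction, multiscale partition & reduction, double centering, count, Poincar\'e, McDiarmid, transfer & Jensen, count, binomial moment\\[2pt]
Other errors & five tail bounds & the same & two tail bounds\\[2pt]
Privacy & quoted from \cite{Liang,Mironov} & the same & proved directly\\[2pt]
Statistical term & $\sqrt{\log(n)\log(\frac n\gamma)\log(\frac1\gamma)/n}$ & $\sqrt{\log(\frac n\gamma)\log(\frac1\gamma)/n}$ & $\sqrt{\log(\frac1\gamma)/n}$\\
\bottomrule
\end{tabular}
\caption{Ingredients of three analyses of the same algorithm. The last row is the non-private part of the excess risk bound at failure probability $\gamma\le1/2$.}\label{tab}
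\end{table}

\noindent\textbf{Organization of the Paper.} Section~\ref{sec:main} fixes the setting and states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation and Main Results}\label{sec:main}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\ldots,n\}$. All functions are assumed measurable. The set $\W$ is closed, convex and contained in the ball $\mathcal B(0,R)$. Throughout, $\ell(\cdot,z)$ is convex on $\R^d$ with subgradient $\partial\ell(\cdot,z)$, and it is \emph{$\alpha$-H\"older smooth} for some $\alpha\in[0,1]$ and $L>0$, meaning that\footnote{The introduction of \cite{WLYZ} writes this inequality for points of $\W$. We use it on $\R^d$, as the proof in \cite{WLYZ} does: the non-expansiveness lemma there (Lemma 21) is stated on $\R^d$, and it fails if smoothness is known only on $\W$. For example, if $0<\tau\le1$, the gradient of $(x,y)\mapsto\frac12(\tau x+y/\tau)^2$ is $\sqrt2$-Lipschitz on $[-1,1]\times\{0\}$, yet a gradient step of any size $\eta>2\tau^2$ increases distances between points of this segment.}
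\[
\|\partial\ell(\bw,z)-\partial\ell(\bw',z)\|\le L\|\bw-\bw'\|^\alpha\qquad\text{for all }\bw,\bw',z.
\]
Let $M=\sup_z\|\partial\ell(0,z)\|<\infty$ and $G=M+LR^\alpha$. On $\mathcal B(0,R)$ the subgradients have norm at most $G$, so the loss is $G$-Lipschitz there. We do not need the loss to be nonnegative.

\begin{definition}[Noisy SGD]
Fix a step size $\eta>0$, a noise level $\sigma>0$ and a number of steps $T$. Starting from $\bw_1=0$, let
\[
\bw_{t+1}=\proj_\W\big(\bw_t-\eta(\partial\ell(\bw_t,z_{i_t})+\bb_t)\big),\qquad t\in[T],
\]
where the $i_t\sim\mathrm{Unif}([n])$ and $\bb_t\sim\N(0,\sigma^2\mathbf I_d)$ are independent of each other and of $S$. The output is $\bw_\priv=\A(S)=\frac1T\sum_{t=1}^T\bw_t$. We call $(i_t,\bb_t)_{t\in[T]}$ the \emph{seed}.
\end{definition}

\begin{definition}[Differential privacy \cite{DMNS}]
An algorithm $\A$ is $(\epsilon,\delta)$-DP if $\PP(\A(S)\in E)\le e^\epsilon\,\PP(\A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one entry.
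\end{definition}

The following lemma is our link between stability and generalization. It holds for an arbitrary random seed that is independent of the data.

\begin{lemma}\label{lem:key}
Let $F(S,z)\in[-B,B]$ be a function of a dataset, an example and the seed. Suppose that for each $J\subseteq[n]$ there is $D_J\ge0$, depending only on the seed, such that $|F(S,z)-F(S',z)|\le D_J$ for all $z$ whenever $S$ and $S'$ agree outside $J$. Let $\Gamma(S)=\E_z[F(S,z)]-\frac1n\sum_{i=1}^nF(S,z_i)$. Then, for $S\sim\D^n$ and every $\theta>0$,
\[
\E\, e^{n\theta\Gamma(S)}\le e^{2n\theta^2B^2}\sum_{J\subseteq[n]}\E\big[(4\theta D_J)^{|J|}\big],
\]
where the empty set contributes $1$.
\end{lemma}

\subsection{Main Results}

\subsubsection{Stability of Noisy SGD with Non-Smooth Losses}

Lemma~\ref{lem:key} asks how far the output moves when a set of examples is replaced. Let $\kappa=(2\eta L)^{\frac1{1-\alpha}}$ if $\alpha<1$, and $\kappa=0$ if $\alpha=1$.

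\begin{theorem}\label{thm:stab}
Suppose $2\eta L\le1$. If $S$ and $S'$ agree outside $J\subseteq[n]$, then for every seed
\[
\|\A(S)-\A(S')\|\le\Delta_J:=\kappa\sqrt T+2\eta G\,\#\{t\in[T]:i_t\in J\}.
\]
\end{theorem}

Bounds of this shape are due to \cite{HRS} for $\alpha=1$ and to \cite{BFGT} for $\alpha=0$.

\subsubsection{Differentially Private SGD with Gradient Perturbation}

Let $\epsilon>0$ and $\delta,\beta\in(0,1)$. The algorithm \texttt{DP-SGD-Gradient} \cite[Algorithm 2]{WLYZ} is noisy SGD with
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{14G^2T\lambda}{\beta n^2\epsilon},\qquad\text{where}\quad\lambda=\frac{\log(1/\delta)}{(1-\beta)\epsilon}+1.
\end{equation}
Its privacy guarantee is the following statement, which is \cite[Theorem 11]{WLYZ}.

\begin{theorem}[Privacy guarantee]\label{thm:priv}
\texttt{DP-SGD-Gradient} is $(\epsilon,\delta)$-DP provided that
\begin{equation}\label{eq:cond}
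\frac{\sigma^2}{4G^2}\ge0.67\qquad\text{and}\qquad\lambda-1\le\frac{\sigma^2}{6G^2}\log\bigg(\frac{n}{\lambda\big(1+\frac{\sigma^2}{4G^2}\big)}\bigg).
\end{equation}
\end{theorem}

We state the utility guarantee for every noise level, every confidence level and a range of step sizes.

\begin{theorem}[Utility guarantee]\label{thm:util}
Let $c>0$, $\gamma\in(0,1)$ and $p=\log(4/\gamma)$. Run noisy SGD with
\[
T\ge c\big(n^{\frac{2-\alpha}{1+\alpha}}+n\big)\qquad\text{and}\qquad\eta=\frac1{Tq},\quad\text{where}\quad q\ge c\Big(\sqrt{p/n}+\sigma\sqrt{d/T}\Big).
\]
Then, with probability at least $1-\gamma$ over the sample and the seed,
\[
\cR(\bw_\priv)-\cR(\bw^*)=\O\big(q+\sigma\sqrt{p/T}\big).
\]
The implied constant depends only on $c$, $M$, $L$ and $R$.
\end{theorem}

For the proof we take $F(S,z)=\ell(\A(S),z)-\ell(\bw^*,z)$ in Lemma~\ref{lem:key}. The excess risk then splits into just two terms,
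\begin{equation}\label{eq:decomp}
\cR(\bw_\priv)-\cR(\bw^*)=\Gamma(S)+\big[\cR_S(\bw_\priv)-\cR_S(\bw^*)\big].
\end{equation}

To specialize Theorem~\ref{thm:util} to the noise level \eqref{eq:sigma}, we follow the conventions behind the $\O$-notation of \cite{WLYZ}. The proof there uses $\sigma^2=\O\big(T\log(1/\delta)/(n\epsilon)^2\big)$, which amounts to treating $\beta$ as a constant and taking $\epsilon=\O(\log(1/\delta))$. It also uses $\log(4/\gamma)=\O(\log(1/\gamma))$, which means that $\gamma$ is bounded away from $1$.

\begin{corollary}\label{cor}
Under these conventions, let $n\ge2$ and run \texttt{DP-SGD-Gradient} with $T\asymp n^{\frac{2-\alpha}{1+\alpha}}+n$ and $\eta=1/(Tq)$. Each of the following holds with probability at least $1-\gamma$.
\begin{enumerate}
\item[(a)] If $q=\max\Big\{\sqrt{\frac{\log(n)\log(n/\gamma)\log(1/\gamma)}n},\ \frac{\sqrt{d\log(1/\delta)}(\log(1/\gamma))^{1/4}}{n\epsilon}\Big\}$, then
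\[
\cR(\bw_\priv)-\cR(\bw^*)=\O\bigg(\frac{\sqrt{d\log(1/\delta)\log(1/\gamma)}}{n\epsilon}+\sqrt{\frac{\log(n)\log(n/\gamma)\log(1/\gamma)}n}\bigg).
\]
\item[(b)] If $q=\max\Big\{\sqrt{\frac{\log(1/\gamma)}n},\ \frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big\}$, then
\[
\cR(\bw_\priv)-\cR(\bw^*)=\O\bigg(\frac{\sqrt{(d+\log(1/\gamma))\log(1/\delta)}}{n\epsilon}+\sqrt{\frac{\log(1/\gamma)}n}\bigg).
\]
\end{enumerate}
\end{corollary}

Both parts follow by substituting $\sigma/\sqrt T=\O\big(\sqrt{\log(1/\delta)}/(n\epsilon)\big)$ and $1\le p=\O(\log(1/\gamma))$ into Theorem~\ref{thm:util}.

\begin{remark}
Part (a) is \cite[Theorem 12]{WLYZ}. The statement there has an additional factor $\|\bw^*\|^2$, assumed to be at least $1$, and it requires $\gamma>18e^{-Td/8}$. Its step size is printed as $q/T$; the minimization in its proof shows that $1/(Tq)$ is intended. Part (b) is sharper, as it contains no logarithm of $n$.
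\end{remark}

\begin{remark}
The hypotheses of \cite{WLYZ} restrict the range in which $\beta$ can be a constant. If $\epsilon\le\log(1/\delta)$, then $\lambda\ge2$, and \eqref{eq:cond} forces $\beta\epsilon\le14T\log(n)/(3n^2)$. So for fixed $\beta$ the privacy guarantee and the optimal rate apply together, in \cite{WLYZ} and here alike, only when $\epsilon=\O(T\log(n)/n^2)$. For larger $\epsilon$ one must take $\beta$ small, which multiplies $\sigma$ by a factor of order $\beta^{-1/2}$. Theorem~\ref{thm:util} covers this case too, since its constant does not depend on $\beta$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

Besides the inequalities of Jensen and Markov, we use two textbook facts. The map $\proj_\W$ is $1$-Lipschitz. Hoeffding's lemma \cite{Hoeffding} states that $\E e^{\theta(X-\E X)}\le e^{\theta^2b^2/2}$ for all $\theta\in\R$ if $|X|\le b$.

\subsection{Proofs on Generalization and Stability}

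We begin with Lemma~\ref{lem:key}. The second moment count at the end of its proof is the idea taken from \cite{NN}.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
It suffices to prove the inequality for a fixed seed and then integrate. Draw $2n$ independent examples $z_i^{+1},z_i^{-1}$, $i\in[n]$, from $\D$. For $x\in\{\pm1\}^n$ let $S_x=(z_i^{x_i})_{i\in[n]}$, and define $h(x)\in\R^n$ by
\[
h_i(x)=\theta\big[F(S_x,z_i^{-1})-F(S_x,z_i^{+1})\big].
\]
Then $x_ih_i(x)=\theta[F(S_x,z_i^{-x_i})-F(S_x,z_i^{x_i})]$, and $z_i^{-x_i}$ is independent of $S_x$. Hence $\E[\langle x,h(x)\rangle\mid S_x]=n\theta\Gamma(S_x)$. Applying Jensen's inequality for each $x$ and averaging over $x$ gives
\begin{equation}\label{eq:sym}
\E\,e^{n\theta\Gamma(S)}\le\E\Big[2^{-n}\sum_xe^{\langle x,h(x)\rangle}\Big].
\end{equation}

Now fix the $2n$ examples. Let $U_1,\ldots,U_n$ be independent with the logistic distribution function $\psi(u)=e^u/(2\cosh u)$. This distribution is symmetric. Since $\psi'=2\psi(1-\psi)\le2\psi$ and $\psi$ is increasing,
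\begin{equation}\label{eq:psi}
\psi(u)-\psi(u-r)\le2r\,\psi(u)\qquad\text{for all }u\in\R,\ r\ge0.
\end{equation}
Let $E_x$ be the event that $x_iU_i\le x_ih_i(x)$ for all $i$, and let $N$ be the number of $x$ for which $E_x$ occurs. From $|h_i(x)|\le2\theta B$ and $\cosh u\le e^{u^2/2}$ we get
\begin{equation}\label{eq:first}
\E_UN=\sum_x\prod_{i=1}^n\frac{e^{x_ih_i(x)}}{2\cosh h_i(x)}\ge e^{-2n\theta^2B^2}\,2^{-n}\sum_xe^{\langle x,h(x)\rangle}.
\end{equation}
Suppose that $y$ differs from $x$ exactly on $J$, so that $|h_i(x)-h_i(y)|\le2\theta D_J$ for all $i$. On $E_x\cap E_y$, each $i\in J$ satisfies
\[
x_ih_i(x)-2\theta D_J\le x_ih_i(y)\le x_iU_i\le x_ih_i(x).
\]
By \eqref{eq:psi} and independence, $\PP_U(E_x\cap E_y)\le(4\theta D_J)^{|J|}\,\PP_U(E_x)$. Summing over $x$ and $y$ yields
\[
(\E_UN)^2\le\E_U[N^2]\le\E_UN\cdot\sum_{J\subseteq[n]}(4\theta D_J)^{|J|}.
\]
Thus $\E_UN\le\sum_J(4\theta D_J)^{|J|}$. Together with \eqref{eq:first} and \eqref{eq:sym}, this proves the lemma.
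\end{proof}

The one-step inequality \eqref{eq:step} below is, up to constants, the one in \cite{HRS,LY}. We derive it from a three-point form of the usual co-coercivity argument.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Fix $z$, write $\bg=\partial\ell(\cdot,z)$, and let $\bu=\eta(\bg(\bw)-\bg(\bw'))$. Add the three subgradient inequalities along the cycle $\bw\to\bw'+\bu\to\bw'\to\bw$. The function values cancel, and we are left with
\[
\langle\bg(\bw)-\bg(\bw'),\bw-\bw'\rangle\ge\langle\bg(\bw)-\bg(\bw'+\bu),\bu\rangle\ge\langle\bg(\bw)-\bg(\bw'),\bu\rangle-L\|\bu\|^{1+\alpha}.
\]
After multiplication by $\eta$, this reads $\langle\bu,\bw-\bw'\rangle\ge\|\bu\|^2-\eta L\|\bu\|^{1+\alpha}$. Therefore
\begin{equation}\label{eq:step}
\|\bw-\bw'-\bu\|^2-\|\bw-\bw'\|^2\le2\eta L\|\bu\|^{1+\alpha}-\|\bu\|^2\le\kappa^2.
\end{equation}
Indeed, the middle expression can be positive only if $\alpha<1$ and $\|\bu\|<\kappa$, and then it is at most $2\eta L\kappa^{1+\alpha}=\kappa^2$.

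Let $r_t$ be the distance between the $t$-th iterates on $S$ and on $S'$, so $r_1=0$. The two runs use the same noise, and the projection is $1$-Lipschitz. Hence $r_{t+1}\le r_t+2\eta G$ if $i_t\in J$, while $r_{t+1}\le(r_t^2+\kappa^2)^{1/2}$ by \eqref{eq:step} if $i_t\notin J$. Since $(\kappa\sqrt{t-1}+s)^2+\kappa^2\le(\kappa\sqrt t+s)^2$ for $s\ge0$, induction gives
\[
r_{t+1}\le\kappa\sqrt t+2\eta G\,\#\{k\le t:i_k\in J\}\le\Delta_J.
\]
Averaging over the iterates finishes the proof.
\end{proof}

\subsection{Proofs on the Utility Guarantee}

We bound the two terms of \eqref{eq:decomp} in turn. Recall that $p=\log(4/\gamma)>1$.

\begin{lemma}\label{lem:gen}
Suppose $2\eta L\le1$, and let $\Delta=\kappa\sqrt T+4\eta G(1+T/n)$. With probability at least $1-\gamma/2$,
\[
\Gamma(S)\le22G\Delta p+6GR\sqrt{p/n}.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:stab}, Lemma~\ref{lem:key} applies with $B=2GR$ and $D_J=G\Delta_J$. If $|J|=k\ge1$, the count in $\Delta_J$ is binomial with parameters $T$ and $k/n$. The number $v=2\eta G/\Delta$ is at most $1$, so $e^v-1\le2v$ and
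\[
\frac{\E[\Delta_J^k]}{k!\,\Delta^k}\le\E\,e^{\Delta_J/\Delta}=e^{\kappa\sqrt T/\Delta}\Big(1+\frac kn(e^v-1)\Big)^T\le\exp\Big(\frac{\kappa\sqrt T+4\eta GkT/n}{\Delta}\Big)\le e^k.
\]
There are at most $n^k/k!$ sets of size $k$. Choose $1/\theta=22Gn\Delta+3GR\sqrt{n/p}$. As $8e<22$, Lemma~\ref{lem:key} gives
\[
\E\,e^{n\theta\Gamma(S)}\le e^{8n\theta^2G^2R^2}\sum_{k\ge0}(4e\theta Gn\Delta)^k\le2e^{8n\theta^2G^2R^2}.
\]
By Markov's inequality, $\Gamma(S)\le p/(n\theta)+8\theta G^2R^2$ except with probability $2e^{-p}=\gamma/2$. The first summand equals $22G\Delta p+3GR\sqrt{p/n}$, and the second is at most $3GR\sqrt{p/n}$.
\end{proof}

The optimization error is handled by the standard argument of \cite{Nem}.

\begin{lemma}\label{lem:opt}
With probability at least $1-\gamma/2$,
\[
\cR_S(\bw_\priv)-\cR_S(\bw^*)\le\frac{\|\bw^*\|^2}{2\eta T}+\eta G^2+\eta\sigma^2\Big(2d+\frac{4p}T\Big)+3R(G+\sigma)\sqrt{\frac pT}.
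\]
\end{lemma}

\begin{proof}
Fix $S$. Let $\bg_t=\partial\ell(\bw_t,z_{i_t})$, $\bar\bg_t=\frac1n\sum_i\partial\ell(\bw_t,z_i)$ and $\xi_t=\langle\bar\bg_t-\bg_t-\bb_t,\bw_t-\bw^*\rangle$. The update satisfies
\[
\|\bw_{t+1}-\bw^*\|^2\le\|\bw_t-\bw^*\|^2-2\eta\langle\bg_t+\bb_t,\bw_t-\bw^*\rangle+2\eta^2(G^2+\|\bb_t\|^2).
\]
Using convexity and then summing this inequality over $t$, we obtain
\[
T\big[\cR_S(\bw_\priv)-\cR_S(\bw^*)\big]\le\sum_{t=1}^T\langle\bar\bg_t,\bw_t-\bw^*\rangle\le\frac{\|\bw^*\|^2}{2\eta}+\eta TG^2+\eta\sum_{t=1}^T\|\bb_t\|^2+\sum_{t=1}^T\xi_t.
\]
Since $\E\exp\big(\sum_t\|\bb_t\|^2/(4\sigma^2)\big)=2^{Td/2}$, we have $\sum_t\|\bb_t\|^2\le\sigma^2(2Td+4p)$ except with probability $e^{-p}$.

Given the past, $\langle\bg_t,\bw_t-\bw^*\rangle$ lies in $[-2GR,2GR]$ and has mean $\langle\bar\bg_t,\bw_t-\bw^*\rangle$, while $\langle\bb_t,\bw_t-\bw^*\rangle$ is an independent centered Gaussian of variance at most $4R^2\sigma^2$. Hoeffding's lemma, applied at each step, gives $\E e^{\theta\sum_t\xi_t}\le e^{2\theta^2R^2(G+\sigma)^2T}$. Taking $1/\theta=R(G+\sigma)\sqrt{T/p}$ shows that $\sum_t\xi_t\le3R(G+\sigma)\sqrt{pT}$ except with probability $e^{-p}$. The two exceptional probabilities add up to $\gamma/2$.
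\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
The hypotheses give $p/T=\O(p/n)=\O(q^2)$ and $\sigma^2d/T=\O(q^2)$. In particular, $\eta=\O(q)$. The excess risk never exceeds $2GR$, so we may assume that $q$ is below a constant small enough to ensure $2\eta L\le1$ and $p\le T$.

Now insert Lemmas~\ref{lem:gen} and~\ref{lem:opt} into \eqref{eq:decomp}. We have
\[
\frac1{\eta T}=q,\qquad p\eta\Big(1+\frac Tn\Big)=\frac1q\Big(\frac pT+\frac pn\Big)=\O(q),\qquad\eta\sigma^2d=\frac{\sigma^2d}{Tq}=\O(q).
\]
So every term is $\O(q+\sigma\sqrt{p/T})$, except possibly $22Gp\kappa\sqrt T$. To bound this one, let $\nu=\min\{\alpha,1/2\}$. Then $\kappa^{1-\nu}\le2\eta L$ and $n^{2-\nu}=\O(T^{1+\nu})$. Using $1/q^2=\O(n/p)$ and $p\ge1$, we get
\[
(\kappa^2T)^{1-\nu}\le\frac{4L^2}{q^2T^{1+\nu}}=\O\Big(\frac1{p\,n^{1-\nu}}\Big)=\O\big((pn)^{-(1-\nu)}\big).
\]
Hence $p\kappa\sqrt T=\O(\sqrt{p/n})=\O(q)$, as required.
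\end{proof}

\subsection{Proofs on the Privacy Guarantee}

We follow the moment method of \cite{Abadi,Mironov}. With $a=4G^2/\sigma^2$, the conditions \eqref{eq:cond} imply
\begin{equation}\label{eq:cond2}
a\le\frac32\qquad\text{and}\qquad\frac\lambda n\,e^{3a(\lambda-1)/2}\le\frac a{1+a}.
\end{equation}
The next lemma is the case of the subsampling bound of \cite{Liang} that is used in \cite{WLYZ}. We prove it by a binomial expansion in the spirit of \cite{Abadi,WBK}.

\begin{lemma}\label{lem:renyi}
For $i=0,\ldots,n$, let $\varphi_i$ be the density of $\N(\mu_i,\sigma^2\mathbf I_d)$, where $\|\mu_i\|\le G$. Let $Q=\frac1n\sum_{i=1}^n\varphi_i$ and $P=Q+\frac1n(\varphi_0-\varphi_1)$. If $\lambda>1$ and \eqref{eq:cond2} holds, then
\[
\int P^\lambda Q^{1-\lambda}\le1+3.5\,\lambda(\lambda-1)a/n^2.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil\lambda\rceil-2$, $C=(\lambda-1)\max\{1,\lambda/2\}$ and $s_+=\max\{s,0\}$. For $s\ge-1$,
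\[
(1+s)^\lambda\le1+\lambda s+Cs^2(1+s_+)^r.
\]
This follows from Taylor's formula if $\lambda>2$, and from $(1+s)^{\lambda-1}\le1+(\lambda-1)s$ if $\lambda\le2$. Take $s=(\varphi_0-\varphi_1)/(nQ)$ and integrate against $Q$. The linear term vanishes and $s_+\le\varphi_0/(nQ)$, so
\[
\int P^\lambda Q^{1-\lambda}\le1+\frac C{n^2}(I_1+I_2),\qquad I_1=\int\frac{(\varphi_0-\varphi_1)^2}Q,\qquad I_2=\sum_{j=1}^r\binom rj\frac1{n^j}\int\frac{\varphi_0^{j+2}}{Q^{j+1}}.
\]
Both $I_1$ and $I_2$ are convex in $Q$, so it is enough to bound them with $Q$ replaced by a single $\varphi_i$. Put $\bu=(\mu_0-\mu_i)/\sigma$ and $\bv=(\mu_1-\mu_i)/\sigma$. Then $\|\bu\|^2$, $\|\bv\|^2$ and $\|\bu-\bv\|^2$ are at most $a$, and Gaussian integration gives
\[
I_1=e^{\|\bu\|^2}+e^{\|\bv\|^2}-2e^{\langle\bu,\bv\rangle},\qquad I_2\le\sum_{j=1}^r\binom rj\frac{e^{(j+1)(j+2)a/2}}{n^j}.
\]

With $X=e^{\|\bu\|^2/2}$ and $Y=e^{\|\bv\|^2/2}$ we have $I_1\le X^2+Y^2-2e^{-a/2}XY$. This expression is nondecreasing in each variable on $[1,e^{a/2}]^2$. Thus $I_1\le2(e^a-e^{a/2})\le3.2a$, where by convexity the last inequality only needs checking at $a=3/2$.

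Since $r+1<\lambda$, condition \eqref{eq:cond2} gives $\frac{r+1}ne^{3ar/2}\le\frac a{1+a}$. If $r=1$, then
\[
I_2\le\frac{e^{3a}}n\le\frac a2\cdot\frac{e^{3a/2}}{1+a}\le\frac a2\cdot\frac{e^{9/4}}{5/2}\le2a.
\]
If $r\ge2$, then $(j+1)(j+2)\le(r+4)j\le3rj$ for $1\le j\le r$, and therefore
\[
I_2\le\big(1+e^{3ar/2}/n\big)^r-1\le e^{a/(1+a)}-1\le a.
\]
So $C(I_1+I_2)\le2.6\lambda(\lambda-1)a$ when $\lambda>2$. When $\lambda\le2$ we have $r=0$ and $I_2=0$, so $C(I_1+I_2)\le3.2(\lambda-1)a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Let $S$ and $S'$ differ in one entry, and write $\PP_S$ and $\PP_{S'}$ for the corresponding laws of the sequence of noisy gradients $\partial\ell(\bw_t,z_{i_t})+\bb_t$. This sequence determines the output, and its first $t-1$ terms determine $\bw_t$. Given those terms, the densities $P_t$ and $Q_t$ of the $t$-th term under the two laws have the form in Lemma~\ref{lem:renyi}. The likelihood ratio of the whole sequence is $\Lambda=\prod_tP_t/Q_t$. Integrating out the terms from last to first and using \eqref{eq:sigma}, we find
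\[
\int\Lambda^{\lambda-1}\,d\PP_S\le\exp\big(3.5\,T\lambda(\lambda-1)a/n^2\big)=e^{(\lambda-1)\beta\epsilon}.
\]
By Markov's inequality, $\PP_S(\Lambda>e^\epsilon)\le e^{-(\lambda-1)(1-\beta)\epsilon}=\delta$. Hence every event $E$ satisfies
\[
\PP_S(E)\le\PP_S\big(E\cap\{\Lambda\le e^\epsilon\}\big)+\delta\le e^\epsilon\,\PP_{S'}(E)+\delta.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the privacy and utility guarantees of \cite{WLYZ} for gradient perturbation from elementary inequalities. The passage from stability to generalization is Lemma~\ref{lem:key}, which needs only symmetrization and the second moment count of \cite{NN}. Because the lemma accepts stability bounds that depend on the seed, a deterministic estimate for SGD is enough, and the resulting risk bound has no logarithmic factor in $n$. The separate results of \cite{WLYZ} on output perturbation were not considered here.

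\begin{thebibliography}{99}
\small

\bibitem{Abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{ACM Conference on Computer and Communications Security}, 2016.

\bibitem{BFGT} R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{BFTT} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{BKZ} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{Conference on Learning Theory}, 2020.

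\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}, 2006.

\bibitem{FKT} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: optimal rates in linear time. In \emph{ACM Symposium on Theory of Computing}, 2020.

\bibitem{FV} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{Conference on Learning Theory}, 2019.

\bibitem{HRS} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{International Conference on Machine Learning}, 2016.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{LY} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{International Conference on Machine Learning}, 2020.

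\bibitem{Liang} Z.~Liang, B.~Wang, Q.~Gu, S.~Osher, and Y.~Yao. Differentially private federated learning with Laplacian smoothing. arXiv:2005.00218, 2020.

\bibitem{Mironov} I.~Mironov. R\'enyi differential privacy. In \emph{IEEE Computer Security Foundations Symposium}, 2017.

\bibitem{Nem} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem{NN} T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem{NN2} T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem{WLYZ} P.~Wang, Y.~Lei, Y.~Ying, and H.~Zhang. Differentially private SGD with non-smooth losses. arXiv:2101.08925, 2021.

\bibitem{WLYZhou} P.~Wang, Y.~Lei, Y.~Ying, and D.-X. Zhou. Differentially private stochastic gradient descent with low-noise. arXiv:2209.04188, 2022.

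\bibitem{WBK} Y.-X. Wang, B.~Balle, and S.~Kasiviswanathan. Subsampled R\'enyi differential privacy and analytical moments accountant. arXiv:1808.00087, 2018.

\end{thebibliography}

\end{document}
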